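\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{examplecontinued}{Example 1}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\M}{\mathcal M}
\newcommand{\LC}{\mathcal L}
\DeclareMathOperator{\supp}{supp}

\title{\bfseries Measuring Bayesian Plausibility from the Outside}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether an agent's probability reports could have come from Bayes' rule is a basic question in the evaluation of language models. \citet{SW} show that, with finitely many states, prompts, and signals, reports sampled at one state can be rationalized unless they jointly exclude every state. We determine exactly how much prior probability a rationalization can give to the observed behavior, for arbitrary sets of prompts, general answer spaces, and arbitrary report distributions. This degree of plausibility is the value of an explicit convex program. Under a compactness condition, it is also the reciprocal of the largest sure return from betting against the agent, and it determines the best attainable power of any test of Bayesian rationality. In the finite model, the degree computed from a sample gives a valid test after a correction that we show to be sharp. Finally, for numerical answers, even reports that exclude nothing can be implausible. Gaussian forecasts whose centers scatter normally, with $\sigma$ times the reported standard deviation, have degree $\max\{1-\sigma,0\}$, and a single test rejects them whenever $\sigma\geq1$. These results identify when, and how strongly, reports alone can count against Bayesian reasoning.
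\end{abstract}

\section{Introduction}

A language model that is asked the same question twice often reports two different probabilities. This need not be a failure of rationality. Each run may follow a different line of reasoning, and each report may be the correct posterior given what that run uncovered. An observer who sees neither the reasoning nor the true answer would like to know how much disagreement this explanation can accommodate.

\citet{SW} formalize the problem by letting each prompt trigger an unobserved statistical experiment. Their main theorem says that, when states, prompts, and signals are all finite in number, the observed report distributions are consistent with Bayesian updating if and only if some state is excluded by no report. Frequencies and positive probabilities play no role.

Two questions remain. First, the rationalization may have to treat the observed behavior as extremely unlikely. An agent that alternates at random between $0.4$ and $0.6$ passes the criterion, and so does one that alternates between $10^{-6}$ and $1-10^{-6}$. Second, prompts form an infinite set and many questions have numerical answers, and the theorem covers neither case. We address both questions by computing the \emph{degree of plausibility}: the largest prior probability with which a Bayesian agent can display the observed report distributions.

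Our main result, Theorem~\ref{thm:main}, characterizes the degree without any finiteness assumption. It is the largest mass of a measure satisfying one explicit inequality per prompt, and one hidden binary variable suffices for the rationalization. Under a compactness condition, the degree equals $1/R$, where $R$ is the largest factor by which an observer who cannot go into debt can be sure to multiply her wealth by trading at the agent's reported prices. Reports are thus Bayes-plausible exactly when sure returns are bounded. The theorem of \citet{SW} is the statement about whether the degree is positive in the finite case (Corollary~\ref{cor:finite}).

We next show that the degree governs testing. By Theorem~\ref{thm:power}, the best power of a level-$\alpha$ test against reports of degree $\lambda$ is $\min\{1,\alpha/\lambda\}$. The tests that approach this bound are tuned to the alternative. In the finite model, Theorem~\ref{thm:hindsight} supplies one that is not: a Bayesian agent produces a sample of degree at most $a$ with probability at most $La/(1-a)$, where $L$ is the number of free probabilities elicited. This bound is sharp for every system of questions.

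Finally, we study numerical forecasts, where the support criterion fails even for a single prompt. Theorem~\ref{thm:numerical} gives the correct criterion for log-concave densities and computes the degree for a class of location families. Gaussian forecasts with normally distributed centers are Bayes-plausible if and only if the centers vary less across repetitions than the uncertainty the agent reports.

\subsection{Related Literature}

\paragraph{Rationalizing Beliefs.}
The closest work is \citet{SW}, whose model and running example we adopt. Our construction of experiments extends their use of residual signals, and the moment in Corollary~\ref{cor:finite} appears in their known-prior lemma; see also \citet{FK} and \citet{DS}. \citet{SY} obtain a permissive result for belief sequences. The likelihood-ratio bound in our program goes back to \citet{DZ}. \citet{Molavi} uses a related grain condition to characterize misspecified Bayesians, and finds that posteriors cannot have heavier tails than the prior. Our restrictions hold even when the prior is unknown, and they come from disagreement among reports at one state.

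\paragraph{Feasible Distributions of Beliefs.}
\citet{DDM} and \citet{ABST} ask which joint laws of posteriors can arise under a common prior, and the latter characterize them by the absence of profitable trades. \citet{ABS} condition on the state and develop a duality for persuasion. \citet{AB} characterize the feasible laws of a population's empirical distribution of posteriors. For one question with finitely many answers, our degree solves an extremal problem over the large-population version of their feasible set. We borrow the minimax method and the use of beliefs as signals from this literature. We observe a single realization of the report distributions, across logically related questions with possibly continuous answers, and solve for its largest probability.

\paragraph{Dutch Books and Tests by Betting.}
\citet{SSK} measure incoherence by normalized sure losses. \citet{Paleka} and \citet{AS} evaluate language models by arbitrage profits, \citet{Reason} compute sure losses from incoherent updating under bounded liability, and \citet{Kato} relates incoherence to calibration error. In our setting a sure loss is compatible with Bayesian reasoning, since different runs carry different information. Theorem~\ref{thm:main} says how rare a loss of a given size must be. Our tests use nonnegative wealth as evidence \citep{Shafer,RGVS}, and the statistic in Section~\ref{sec:numerical} is built from the prior--posterior ratio \citep{WR}.

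\section{Model}

An observer asks an agent questions about the world. Let $X$ be a standard Borel space of \emph{facts}, and let $P$ be an arbitrary nonempty set of prompts. Prompt $p$ asks for a probability distribution over the answers to a question $Y_p:X\to\Y_p$, a Borel map onto a standard Borel space. The space $X$ records the logical relations among the questions. For a measure $m$, we write $|m|$ for its total mass and $m(f)$ for $\int f\,dm$. If $m$ is a measure on $X$, then $m_p$ is its image under $Y_p$.

A \emph{Bayesian agent} has a measurable state space $\Omega$, a prior $\mu_0$, and a measurable map $x:\Omega\to X$ giving the facts at each state. States may differ in ways that affect reasoning but not answers. Prompt $p$ triggers an experiment $E_p=(S_p,\pi_p)$, where $\pi_p$ is a Markov kernel from $\Omega$ to a measurable signal space $S_p$. The agent observes the signal and reports the conditional distribution $\nu\in\Delta(\Y_p)$ of the answer. By Bayes' rule, for every Borel $g\geq0$,
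\begin{align}
\EE\, g(\nu,Y_p)=\EE\int g(\nu,y)\,\nu(dy).
\label{eq:calibration}
\end{align}

The state stays fixed while the observer submits prompts, and all signals are independent conditional on it. Let $\tau_p^\omega\in\Delta(\Delta(\Y_p))$ be the distribution of the report to $p$ at state $\omega$. Repetition reveals this distribution, so the data are a collection $\tau=\{\tau_p\}_{p\in P}$.

The observer may know that the prior law of the facts lies in a nonempty convex set $\M\subseteq\Delta(X)$, in which case we consider only such agents. Theorems~\ref{thm:main} and~\ref{thm:power} allow any $\M$. Everywhere else $\M=\Delta(X)$, so the prior is unknown.

The \emph{degree of plausibility} of $\tau$ is
\begin{align*}
\lambda(\tau):=\sup\bigl\{\mu_0(A):\ \tau_p^\omega=\tau_p\text{ for all }\omega\in A\text{ and }p\in P\bigr\},
\end{align*}
where the supremum is over Bayesian agents and measurable sets $A\subseteq\Omega$. We call $\tau$ \emph{Bayes-plausible} if $\lambda(\tau)>0$. When a prompt is considered alone, we take $X=\Y_p$ and write $\lambda(\tau_p)$.

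Some results use the following condition, and we say so when they do.

\begin{assumption}[Regularity]\label{ass:regular}
The spaces $X$ and $\Y_p$ are compact and metrizable, each $Y_p$ is continuous, and $\M$ is weakly closed.
\end{assumption}

With $\M=\Delta(X)$, the assumption holds whenever $X$ is finite. It holds for countably many finite questions if each logical relation involves finitely many of them, since $X$ is then a closed subset of $\prod_p\Y_p$. It can also be arranged for any single prompt, because every standard Borel space is Borel isomorphic to a compact metric space.

\begin{remark}[Grain of Truth]
\citet{SW} require the true state to have positive prior probability. Our definition asks the same of the set of states that generate the data, and Corollary~\ref{cor:finite} shows that the two agree in their setting. Some such requirement is needed: an experiment can be changed at a null state without changing any posterior.
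\end{remark}

\section{Degrees of Plausibility}\label{sec:degree}

We begin by asking how much prior probability the observed behavior can receive. For a finite measure $\eta$ and a report $\nu$ on the same space, let
\begin{align*}
c(\eta,\nu):=\inf\{t\geq0:\eta\leq t\nu\}\in[0,\infty].
\end{align*}
With finitely many answers, this is $\max_y\eta(y)/\nu(y)$, where $0/0=0$. A pair $(\rho,\mu)$, consisting of a nonnegative measure $\rho$ on $X$ and a law $\mu\in\M$, is \emph{feasible} if
\begin{align}
\rho\leq\mu
\qquad\text{and}\qquad
h_p(\rho):=\int c(\rho_p,\nu)\,\nu\;\tau_p(d\nu)\leq\mu_p
\quad\text{for every }p\in P.
\label{eq:feasible}
\end{align}
Both are inequalities between measures.

We also let the observer trade with the agent. Under Assumption~\ref{ass:regular}, a \emph{book} $b$ consists of a finite set $F\subseteq P$ and continuous nonnegative functions $f_0$ on $X$, $f_p$ on $\Y_p$, and $g_p$ on $\Delta(\Y_p)\times\Y_p$ for $p\in F$, such that
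\begin{align}
\nu(g_p(\nu,\cdot))\leq\nu(f_p)\qquad\text{for every }\nu\in\Delta(\Y_p).
\label{eq:fair}
\end{align}
The observer keeps the claim $f_0$ in reserve and stakes the claim $f_p$ on prompt $p$, spread evenly over repetitions. After report $\nu$, she exchanges her stake for $g_p(\nu,\cdot)$, which the agent values no more highly. The \emph{cost} and \emph{sure return} of the book are
\begin{align*}
C(b)&:=\max_{\mu\in\M}\Bigl\{\mu(f_0)+\sum_{p\in F}\mu_p(f_p)\Bigr\},
\\
G(b,\tau)&:=\min_{x\in X}\Bigl\{f_0(x)+\sum_{p\in F}\int g_p(\nu,Y_p(x))\,\tau_p(d\nu)\Bigr\}.
\end{align*}
When $\M=\Delta(X)$, the condition $C(b)\leq1$ says that one dollar covers her commitments whatever the facts are.

\begin{theorem}[Degree of Bayes-Plausibility]\label{thm:main}
For every collection of report distributions $\tau$,
\begin{align}
\lambda(\tau)=\sup\{|\rho|:(\rho,\mu)\text{ is feasible}\}.
\label{eq:primal}
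\end{align}
Each feasible pair is implemented by an agent with $\Omega=X\times\{0,1\}$ who generates $\tau$ with probability at least $|\rho|$. Under Assumption~\ref{ass:regular}, the supremum is attained and
\begin{align}
\frac1{\lambda(\tau)}=\sup\{G(b,\tau):C(b)\leq1\}.
\label{eq:dual}
\end{align}
In particular, $\tau$ is then Bayes-plausible if and only if books of unit cost have bounded sure returns.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

To interpret \eqref{eq:feasible}, let $\rho$ be the prior mass, over facts, of the states that generate the data. At those states, report $\nu$ arrives with a frequency that does not depend on the answer. For $\nu$ to be a correct posterior, other states must send it often enough to raise $\rho_p$ to a multiple of $\nu$, and $c(\rho_p,\nu)$ is the smallest such multiple. The prior must have room for all this mass, prompt by prompt. As for \eqref{eq:dual}, a Bayesian agent expects the observer to end with at most one dollar, so she can end with $R$ dollars with probability at most $1/R$. The theorem shows that this is the only obstacle.

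With finitely many facts, whether the degree is positive has a simple answer.

\begin{corollary}[Finitely Many Facts]\label{cor:finite}
Let $X$ be finite, with $P$ and $\tau$ arbitrary. Then $\tau$ is Bayes-plausible if and only if some $x\in X$ satisfies
\begin{align}
\sup_{p\in P}\int\frac{\tau_p(d\nu)}{\nu(Y_p(x))}<\infty.
\label{eq:harmonic}
\end{align}
In that case, $\tau$ is generated at $x$ by an agent with $\Omega=X$ and a full-support prior. The experiment $E_p$ can be taken finite whenever $\tau_p$ has finite support.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

If $P$ and the supports are finite, \eqref{eq:harmonic} says that no report excludes $x$. This recovers Theorem~1 of \citet{SW}. In that case, \eqref{eq:primal} is a finite linear program once each $c(\rho_p,\nu)$ is replaced by a variable $c_{p,\nu}$ subject to $\rho_p\leq c_{p,\nu}\nu$.

The program also shows how evidence combines across questions.

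\begin{corollary}[Separate and Joint Questions]\label{cor:product}
For a single prompt,
\begin{align}
\frac1{\lambda(\tau_p)}=\inf_{\eta\in\Delta(\Y_p)}\int c(\eta,\nu)\,\tau_p(d\nu).
\label{eq:single}
\end{align}
If countably many logically independent questions are asked separately, so that $X=\prod_p\Y_p$, then $\lambda(\tau)=\inf_p\lambda(\tau_p)$. If one prompt asks about $\Y_1\times\Y_2$ and the report is $\nu_1\otimes\nu_2$, with $\nu_1\sim\tau_1$ and $\nu_2\sim\tau_2$ independent, then the degree is $\lambda(\tau_1)\lambda(\tau_2)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:product}.
\end{proof}

Thus one unlucky state can account for erratic answers to many separate questions, whereas independent fluctuations within a joint report compound.

\begin{remark}[Logical Relations]\label{rem:exclusive}
Evidence does accumulate across related questions. Suppose that exactly one of $n\geq2$ hypotheses is true and that the agent, asked about each separately, always reports $r\in[1/n,1)$. The degree is $(1-r)/((n-1)r)$. With infinitely many exclusive hypotheses and any $r\in(0,1)$, it is zero, although no report excludes anything (see Appendix~\ref{app:remarks}).
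\end{remark}

\begin{remark}[Compactness]\label{rem:compact}
A book uses finitely many prompts. Under Assumption~\ref{ass:regular}, $\lambda(\tau)$ is therefore the infimum of the degrees of the finite subcollections of $\tau$. Without compactness, this conclusion and \eqref{eq:dual} can fail (see Appendix~\ref{app:remarks}).
\end{remark}

\begin{example}\label{ex:running}
An agent answers a binary question by reporting $r$ or $1-r$ with equal frequency, where $0<r<1/2$. \citet{SW} consider $r=0.4$ and $r=0.1$, and rationalize both with probability $1/6$ on the true state. The degree is $2r$, or $4/5$ and $1/5$ in these two cases (see Appendix~\ref{app:example}).

The best rationalization is simple. The prior on the answer is uniform. With probability $2r$, a hidden circumstance makes the agent's signal a coin toss. Otherwise, the signal is the correct answer. The posterior probability that the signal is wrong is then $r$. The best book stakes the dollar on whichever answer the current report considers less likely. Whatever the truth, half of these bets win, and the sure return is $1/(2r)$.
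\end{example}

\section{Tests of Plausibility}\label{sec:tests}

A small degree suggests that the Bayesian explanation should be rejected. We now ask how reliably this can be done from the reports alone.

Formally, a \emph{test} submits prompts, possibly adaptively and at random, and decides whether to reject. It has \emph{level} $\alpha\in(0,1)$ if it rejects every Bayesian agent with probability at most $\alpha$ when the state is drawn from that agent's prior. Its \emph{power} against $\tau$ is the probability of rejection when all reports are independent and those to prompt $p$ have distribution $\tau_p$.

\begin{theorem}[Optimal Power]\label{thm:power}
Under Assumption~\ref{ass:regular}, the supremum of the power against $\tau$ over all tests of level $\alpha$ is
\begin{align*}
\min\{1,\alpha/\lambda(\tau)\},
\end{align*}
where $\alpha/0=\infty$. It is approached by nonadaptive tests that use finitely many reports.
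\end{theorem}
\begin{proof}
See Appendix~\ref{app:power}.
\end{proof}

Hence the data can be rejected with power approaching one exactly when $\lambda(\tau)\leq\alpha$, and at every level exactly when they are not Bayes-plausible.

The tests in Theorem~\ref{thm:power} use a book fixed in advance. An observer would rather collect reports first and compute their degree afterward, which amounts to choosing the book with hindsight. In the finite model, we can price this freedom exactly. Let $\widehat\tau^{\,T}$ be the collection of empirical distributions from $T$ repetitions of each prompt, and let $\widehat\tau^{\,\infty}:=\{\tau_p^\omega\}_{p\in P}$.

\begin{theorem}[Testing with Hindsight]\label{thm:hindsight}
Let $X$ and $P$ be finite, with $L:=\sum_p(|\Y_p|-1)\geq1$. For every Bayesian agent, every $T\in\{1,2,\dots,\infty\}$, and every $a\in(0,1)$,
\begin{align}
\Pr\bigl(\lambda(\widehat\tau^{\,T})\leq a\bigr)\leq\frac{La}{1-a}.
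\label{eq:hindsight}
\end{align}
For $T=\infty$ and all sufficiently small $a$, the bound is the supremum of this probability over Bayesian agents. If $X=\prod_p\Y_p$, this holds for all $a\leq1/(L+1)$.

The test that rejects when $\lambda(\widehat\tau^{\,T})\leq\alpha/(L+\alpha)$ has level $\alpha$ for every $T$. As $T\to\infty$, its power tends to one against every $\tau$ with $\lambda(\tau)<\alpha/(L+\alpha)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hindsight}.
\end{proof}

Intuitively, each prompt offers $|\Y_p|-1$ wrong answers toward which the agent can occasionally be misled. A Bayesian agent can assign these accidents to disjoint sets of states, so their probabilities add. For one binary question, hindsight lowers the threshold only from $\alpha$ to $\alpha/(1+\alpha)$.

\begin{remark}[Meaning of the Level]
The level averages over the agent's own prior. A rejection says that the agent is not Bayesian or that it is in circumstances it considered unlikely. If the level had to hold conditional on every event of positive prior probability, no test could have power above $\alpha$ against any Bayes-plausible collection. This is why our tests do not conflict with the conclusions of \citet{SW}.
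\end{remark}

\begin{examplecontinued}[ctd.]
Let $\alpha=0.05$. For $r=0.1$, no test has power above $1/4$, however many reports it uses. For $r=0.01$, the test in Theorem~\ref{thm:hindsight} rejects once the rarer report makes up at least $10/49$ of the sample. Two repetitions already give power $1/2$, and the power tends to one.
\end{examplecontinued}

\section{Plausibility of Numerical Forecasts}\label{sec:numerical}

Many prompts ask about a quantity, and the agent replies with an estimate and a margin of error. We ask how far the estimates can move across repetitions, given the stated margin.

Formally, fix one prompt with $\Y=\RR^d$. Let $\LC$ be the set of reports with an everywhere positive log-concave density, which we denote by $\nu(y)$.\footnote{Such densities are continuous and decay at least exponentially. A measure belongs to $\LC$ exactly when its convolutions with $N(0,I/n)$ converge locally uniformly to a positive log-concave function. This can be checked at rational points, so $\LC$ is Borel and $\nu(y)$ is jointly Borel on $\LC\times\RR^d$.} No report in $\LC$ excludes any answer. For $\tau$ with $\tau(\LC)=1$, define
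\begin{align*}
D(\tau):=\Bigl\{y\in\RR^d:\int\frac{\tau(d\nu)}{\nu(y)}<\infty\Bigr\}.
\end{align*}
Let $\psi$ be the probability density proportional to $(1+\|y\|)^{-d-1}$. Given reports $\nu_1,\dots,\nu_T$, define
\begin{align*}
W_T:=\inf_{y\in\RR^d}\frac1T\sum_{i=1}^T\frac{\psi(y)}{\nu_i(y)},
\end{align*}
where a report outside $\LC$ contributes zero.

\begin{theorem}[Plausible Numerical Forecasts]\label{thm:numerical}
Suppose that $\tau(\LC)=1$.
\begin{enumerate}
\item[(i)] The distribution $\tau$ is Bayes-plausible if and only if $D(\tau)$ has nonempty interior.
\item[(ii)] Rejecting when $W_T\geq1/\alpha$ has level $\alpha$ against all Bayesian agents, for every $T$. If $D(\tau)$ is empty, the power of this test tends to one.
\item[(iii)] Let $\varphi\in\LC$, $m\in\RR^d$, and $\sigma\geq0$. If the reported density is $\varphi(\cdot-\theta)$, where $\theta=m-\sigma U$ and $U\sim\varphi$, then
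\begin{align*}
\lambda(\tau)=(1-\sigma)_+^{\,d},\qquad\text{where }(t)_+:=\max\{t,0\}.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:numerical}.
\end{proof}

In (iii), $\sigma$ is the ratio of the dispersion of the estimates to the stated uncertainty, and the degree does not depend on the shape of $\varphi$. The proof uses a contrarian bet. For symmetric $\varphi$ and $0<\sigma<1$, when the estimate is $m-\sigma u$, the observer bets on a small neighborhood of $m+(1-\sigma)u$. The change of variables is the one familiar from transport proofs of the Pr\'ekopa--Leindler inequality \citep{McCann}.

\begin{corollary}[Gaussian Forecasts]\label{cor:gaussian}
Suppose that the agent reports $N(\theta,S)$, with $S\succ0$ fixed and $\theta\sim N(m,\Sigma)$ across repetitions. Let $\sigma_1^2,\dots,\sigma_d^2$ be the eigenvalues of $S^{-1}\Sigma$, with $\sigma_j\geq0$. Then
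\begin{align*}
\lambda(\tau)=\prod_{j=1}^d(1-\sigma_j)_+.
\end{align*}
Thus $\tau$ is Bayes-plausible if and only if $\Sigma\prec S$. Otherwise, the test in Theorem~\ref{thm:numerical}(ii) rejects with probability tending to one.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:gaussian}.
\end{proof}

\begin{remark}[Evaluation Caution]
Let $d=1$ and $0<\sigma<1$. An agent with a normal prior and a normal signal, whose posterior mean puts weight $\sigma^2$ on the signal, has dispersion ratio $\sigma$ at every state. Only the center $m$ varies with the state. A test that does not know $m$ therefore cannot reject on the basis of this ratio, even if $1-\sigma$ is small. In particular, the threshold $\sigma=1$ is sharp for such tests, and the degree should not be read as a $p$-value when answers are continuous.
\end{remark}

\begin{examplecontinued}[ctd.]
Suppose now that the agent forecasts a quantity, reporting a normal distribution with standard deviation $5$ around a normally distributed estimate. Estimates with standard deviation $1$ or $4$ give degrees $4/5$ and $1/5$, matching the two binary agents. In the binary case, the degree vanishes only when the reports become certainties. Here it vanishes as soon as the standard deviation of the estimates reaches $5$.
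\end{examplecontinued}

\section{Future Directions}

One direction is to attach degrees to the other two results of \citet{SW}. They find that opposite intelligence orders, and very different aggregates, can be compatible with the same reports. Comparing the largest prior probabilities of these competing explanations could help choose among them.

A second direction concerns the number of queries. Theorem~\ref{thm:power} gives the best power when repetitions are free. The best power for a given budget, and the allocation of that budget across prompts, remain open.

A third direction is to characterize the sets of implausible collections that one test can reject simultaneously. Theorem~\ref{thm:hindsight} covers all of them in the finite model. Theorem~\ref{thm:numerical}(ii) leaves out the case in which $D(\tau)$ is nonempty but has no interior.

\appendix
\section{Proofs}

We use the following properties of $c$. Let $\mathcal A$ be a countable algebra generating the Borel sets of the answer space. By the monotone class theorem, $\eta\leq t\nu$ holds if it holds on $\mathcal A$. Hence
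\begin{align*}
c(\eta,\nu)=\sup_{B\in\mathcal A}\frac{\eta(B)}{\nu(B)}=\sup_{B\text{ Borel}}\frac{\eta(B)}{\nu(B)},
\end{align*}
with $0/0=0$, and $c$ is Borel in $\nu$. It is positively homogeneous in $\eta$, it is at least $|\eta|$, and $\eta\leq c(\eta,\nu)\nu$ whenever it is finite. Taking total masses in \eqref{eq:feasible} shows that every feasible pair satisfies
\begin{align}
\int c(\rho_p,\nu)\,\tau_p(d\nu)\leq1\qquad\text{for every }p.
\label{eq:mass}
\end{align}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\emph{Necessity.}
Consider an agent who generates $\tau$ at every state in $A$. Let $\mu$ be the law of the facts, and let $\rho(B):=\mu_0(A\cap\{x\in B\})$. Then $\rho\leq\mu$ and $|\rho|=\mu_0(A)$. The pair is feasible if $\rho=0$, so suppose that $|\rho|>0$.

Fix $p$, and let $Q$ be the ex ante law of the report. By \eqref{eq:calibration}, the joint law of the report and the answer is $Q(d\nu)\nu(dy)$. The states in $A$ contribute $\tau_p\otimes\rho_p$ to this law. Thus, for all Borel sets $E$ of reports and $B$ of answers,
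\begin{align*}
\tau_p(E)\rho_p(B)\leq\int_E\nu(B)\,Q(d\nu).
\end{align*}
Taking $B=\Y_p$ shows that $\tau_p$ has a density $t$ with respect to $Q$. For $Q$-almost every $\nu$, we then have $t(\nu)\rho_p(B)\leq\nu(B)$ for all $B\in\mathcal A$. So $t(\nu)c(\rho_p,\nu)\leq1$ almost everywhere on $\{t>0\}$, and
\begin{align*}
h_p(\rho)=\int_{\{t>0\}}t(\nu)c(\rho_p,\nu)\,\nu\;Q(d\nu)\leq\int\nu\;Q(d\nu)=\mu_p.
\end{align*}
The pair is therefore feasible.

\emph{Sufficiency.}
Let $(\rho,\mu)$ be feasible, and set $\xi:=\mu-\rho$. Give $\Omega=X\times\{0,1\}$ the prior that equals $\rho$ on $X\times\{1\}$ and $\xi$ on $X\times\{0\}$. Fix $p$, and abbreviate $c(\nu):=c(\rho_p,\nu)$ and $h:=h_p(\rho)$. By \eqref{eq:mass}, $c$ is finite $\tau_p$-almost everywhere. Define a measure on $\Delta(\Y_p)\times\Y_p$ by
\begin{align*}
N(d\nu,dy):=\tau_p(d\nu)\bigl(c(\nu)\nu-\rho_p\bigr)(dy)+(\mu_p-h)(dy)\,\delta_{\delta_y}(d\nu).
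\end{align*}
Both terms are nonnegative. The marginal on $\Y_p$ is $(h-\rho_p)+(\mu_p-h)=\xi_p$. Since the spaces are standard Borel, there is a Markov kernel $\kappa$ with $N(d\nu,dy)=\xi_p(dy)\kappa(d\nu\mid y)$.

Let $S_p:=\Delta(\Y_p)$. Draw the signal from $\tau_p$ at states $(x,1)$ and from $\kappa(\cdot\mid Y_p(x))$ at states $(x,0)$. The joint law of the signal and the answer is
\begin{align*}
\tau_p\otimes\rho_p+N=Q(d\nu)\,\nu(dy),
\qquad
Q:=c\,\tau_p+\int\delta_{\delta_y}\,(\mu_p-h)(dy).
\end{align*}
Hence the posterior after signal $\nu$ is $\nu$ itself. The agent generates $\tau_p$ for every $p$ on $X\times\{1\}$, which has probability $|\rho|$. This proves \eqref{eq:primal}.

If $\Y_p$ and $\supp\tau_p$ are finite, $\kappa$ can be chosen so that only the finitely many signals in $\supp\tau_p\cup\{\delta_y:y\in\Y_p\}$ occur.

\emph{Bounding sure returns.}
From now on, impose Assumption~\ref{ass:regular}, and let $R$ be the right side of \eqref{eq:dual}. The book with $f_0\equiv1$ and $F=\varnothing$ shows that $R\geq1$. For a feasible pair and any book, \eqref{eq:fair} gives
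\begin{align*}
\rho_p(g_p(\nu,\cdot))\leq c(\rho_p,\nu)\,\nu(f_p)
\qquad\text{for $\tau_p$-almost every }\nu.
\end{align*}
Integrating and using \eqref{eq:feasible},
\begin{align*}
|\rho|\,G(b,\tau)
\leq\rho(f_0)+\sum_{p\in F}\int\rho_p(g_p(\nu,\cdot))\,\tau_p(d\nu)
\leq\mu(f_0)+\sum_{p\in F}\mu_p(f_p)\leq C(b).
\end{align*}
Thus $\lambda(\tau)\leq1/R$. If $R=\infty$, the proof is complete, with the supremum attained at $\rho=0$.

\emph{Attaining the bound.}
Suppose that $R<\infty$. Books form a convex cone, once their components are extended by zero to unused prompts. Dividing a book by any number greater than $C(b)$ shows that $G(b,\tau)\leq R\,C(b)$ for every book. Let
\begin{align*}
K:=\{\rho\geq0:|\rho|=1/R\}\times\M,
\end{align*}
which is convex and weakly compact, and define
\begin{align*}
\Phi((\rho,\mu),b):=\rho(f_0)-\mu(f_0)+\sum_{p\in F}\Bigl(\int\rho_p(g_p(\nu,\cdot))\,\tau_p(d\nu)-\mu_p(f_p)\Bigr).
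\end{align*}
For every book, $\min_K\Phi=G(b,\tau)/R-C(b)\leq0$.

The minimax theorem of \citet{Fan} gives $\min_K\sup_b\Phi=\sup_b\min_K\Phi$ whenever $K$ is compact and convex, $b$ ranges over a convex set, and $\Phi$ is affine in each argument and continuous in the first. These conditions hold here. Hence some $(\rho,\mu)\in K$ satisfies $\Phi((\rho,\mu),b)\leq0$ for all books. We show that this pair is feasible.

Books with $F=\varnothing$ give $\rho\leq\mu$. Next, fix $p$. Let $(\phi_j)_{j\geq1}$ be uniformly dense among the strictly positive continuous functions on $\Y_p$, and set
\begin{align*}
r_j(\nu):=\frac{\rho_p(\phi_j)}{\nu(\phi_j)},\qquad c_n(\nu):=\max_{j\leq n}r_j(\nu).
\end{align*}
These functions are continuous. Since $\rho_p\leq t\nu$ if and only if $\rho_p(\phi_j)\leq t\nu(\phi_j)$ for all $j$, we have $c_n(\nu)\uparrow c(\rho_p,\nu)$.

Fix $n$, $\varepsilon>0$, and a continuous $f\geq0$ on $\Y_p$. Let $w_1(\nu),\dots,w_n(\nu)$ be weights that sum to one and are proportional to $(r_j(\nu)-c_n(\nu)+\varepsilon)_+$. They are continuous because the normalizing sum is at least $\varepsilon$. Define
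\begin{align*}
g(\nu,y):=\nu(f)\sum_{j\leq n}w_j(\nu)\frac{\phi_j(y)}{\nu(\phi_j)}.
\end{align*}
Then $\nu(g(\nu,\cdot))=\nu(f)$, so $F=\{p\}$, $f_0=0$, $f_p=f$, and $g_p=g$ form a book. Moreover, $\rho_p(g(\nu,\cdot))\geq\nu(f)(c_n(\nu)-\varepsilon)$. The inequality $\Phi\leq0$ therefore yields
\begin{align*}
\int\nu(f)\,(c_n(\nu)-\varepsilon)\,\tau_p(d\nu)\leq\mu_p(f).
\end{align*}
Let $\varepsilon\downarrow0$ and then $n\to\infty$. With $f\equiv1$, monotone convergence shows that $h_p(\rho)$ is a finite measure. With general $f$, it gives $h_p(\rho)(f)\leq\mu_p(f)$, so $h_p(\rho)\leq\mu_p$. Thus $(\rho,\mu)$ is feasible and $|\rho|=1/R$, proving \eqref{eq:dual} and attainment.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:finite}}\label{app:finite}
\begin{proof}
If $\lambda(\tau)>0$, take a feasible pair and an $x$ with $\rho(x)>0$. Since $c(\rho_p,\nu)\geq\rho(x)/\nu(Y_p(x))$, inequality \eqref{eq:mass} bounds the supremum in \eqref{eq:harmonic} by $1/\rho(x)$.

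Conversely, let that supremum be $H\in[1,\infty)$, and set $t:=1/(1+(|X|-1)H)$. Define $\rho:=t\delta_x$, $\mu(x):=t$, and $\mu(x'):=tH$ for $x'\neq x$. Then
\begin{align*}
h_p(\rho)(y)=t\int\frac{\nu(y)}{\nu(Y_p(x))}\,\tau_p(d\nu).
\end{align*}
This equals $t$ at $y=Y_p(x)$ and is at most $tH$ elsewhere. Because $Y_p$ is onto, the pair is feasible. The prior constructed in Appendix~\ref{app:main} has support $\{(x,1)\}\cup\{(x',0):x'\neq x\}$, which we identify with $X$. The claim about finite experiments was noted in that construction.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:product}}\label{app:product}
\begin{proof}
Let $I$ be the infimum in \eqref{eq:single}. By \eqref{eq:mass} and homogeneity, every feasible $\rho\neq0$ has $|\rho|\leq1/I$. Conversely, suppose that $\eta$ gives the integral a finite value $J$. Then $\rho:=\eta/J$ and $\mu:=h_p(\rho)$ form a feasible pair, because $|\mu|=1$ and $c(\rho,\nu)\nu\geq\rho$. This proves \eqref{eq:single}.

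For separate questions, \eqref{eq:mass} and \eqref{eq:single} give $\lambda(\tau)\leq\inf_p\lambda(\tau_p)$. Suppose that $0<t<\inf_p\lambda(\tau_p)$. Scaling down $\rho$ preserves feasibility, so each prompt has a feasible pair $(\rho^p,\mu^p)$ on $\Y_p$ with $|\rho^p|=t$. The measures
\begin{align*}
\rho:=t\bigotimes_p\frac{\rho^p}{t},\qquad
\mu:=\rho+(1-t)\bigotimes_p\frac{\mu^p-\rho^p}{1-t}
\end{align*}
have marginals $\rho^p$ and $\mu^p$. They form a feasible pair, so $\lambda(\tau)\geq t$.

For the joint question, let $I_j:=1/\lambda(\tau_j)\in[1,\infty]$. Since $c(\eta_1\otimes\eta_2,\nu_1\otimes\nu_2)\leq c(\eta_1,\nu_1)c(\eta_2,\nu_2)$, the infimum in \eqref{eq:single} is at most $I_1I_2$. Conversely, let $\eta\in\Delta(\Y_1\times\Y_2)$ have first marginal $\eta_1$. For Borel $B$ with $\eta_1(B)>0$, let $\eta^B:=\eta(B\times\cdot)/\eta_1(B)$. Then
\begin{align*}
c(\eta,\nu_1\otimes\nu_2)\geq\frac{\eta_1(B)}{\nu_1(B)}\,c(\eta^B,\nu_2).
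\end{align*}
Integrating over $\nu_2$ and taking the supremum over $B$ gives
\begin{align*}
\int c(\eta,\nu_1\otimes\nu_2)\,\tau_2(d\nu_2)\geq c(\eta_1,\nu_1)\,I_2.
\end{align*}
Integrating over $\nu_1$ gives the lower bound $I_1I_2$.
\end{proof}

\subsection{Proofs of Remarks~\ref{rem:exclusive} and~\ref{rem:compact}}\label{app:remarks}
\begin{proof}
For Remark~\ref{rem:exclusive}, let $Y_p=\mathbf 1\{x=p\}$, and let $c_p$ be the value of $c(\rho_p,\cdot)$ at the report $r$. Feasibility implies
\begin{align*}
\mu(\{p\})\geq c_pr\geq\frac{r}{1-r}\,\rho(X\setminus\{p\}).
\end{align*}
Summing over $n$ hypotheses gives $|\rho|\leq t:=(1-r)/((n-1)r)$. With infinitely many hypotheses, this holds for every $n$, so the degree is zero. If $X=\{1,\dots,n\}$ and $r\geq1/n$, then $t\leq1$. Take $\mu$ uniform and $\rho=t\mu$. Then $c_p=t(1-1/n)/(1-r)=1/(nr)$. Hence $c_pr=1/n$ and $c_p(1-r)\leq1-1/n$, and the pair is feasible.

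For Remark~\ref{rem:compact}, let $X=P=\{1,2,\dots\}$ and $Y_p=\mathbf 1\{x>p\}$, and let every report be $1/2$. Any finite subcollection has degree one: use no information and a prior split evenly between $1$ and a large integer. So no book of unit cost has a sure return above one. Yet feasibility for the whole collection requires $\mu(x>p)\geq|\rho|/2$ for every $p$, which forces $\rho=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}}\label{app:power}
\begin{proof}
Suppose that a test of level $\alpha$ has power $\beta$ against $\tau$. An agent who generates $\tau$ on a set $A$ is rejected with probability at least $\mu_0(A)\beta$. Hence $\lambda(\tau)\beta\leq\alpha$.

Conversely, fix a book $b$ with $C(b)\leq1$. Submit each prompt $p\in F$ exactly $T$ times, obtaining reports $\nu_{p,i}$, and reject with probability $\min\{1,\alpha G(b,\widehat\tau^{\,T})\}$. For a Bayesian agent whose facts have law $\mu\in\M$, we bound the minimum defining $G$ by its value at the true facts. By \eqref{eq:calibration} and \eqref{eq:fair},
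\begin{align*}
\EE\,G(b,\widehat\tau^{\,T})
\leq\EE\Bigl[f_0(x)+\sum_{p\in F}\frac1T\sum_{i=1}^Tg_p(\nu_{p,i},Y_p(x))\Bigr]
\leq\mu(f_0)+\sum_{p\in F}\mu_p(f_p)\leq1.
\end{align*}
The test therefore has level $\alpha$.

Each $g_p$ is continuous on a compact space, so the family $\{g_p(\cdot,y)\}_{y\in\Y_p}$ is compact in the uniform norm. It follows that $G(b,\cdot)$ is continuous under weak convergence. When reports are drawn from $\tau$, the empirical distributions converge weakly to $\tau_p$ almost surely. The power thus tends to $\min\{1,\alpha G(b,\tau)\}$. Taking the supremum over books and applying \eqref{eq:dual} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hindsight}}\label{app:hindsight}
\begin{proof}
\emph{Validity.}
By \eqref{eq:dual}, $1/\lambda$ is a supremum of continuous functions, so $\lambda$ is upper semicontinuous and hence Borel. We claim that, for every collection $\tau$ and every $x\in X$,
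\begin{align}
\frac1{\lambda(\tau)}\leq1+\sum_p(H_p-1),\qquad H_p:=\int\frac{\tau_p(d\nu)}{\nu(Y_p(x))}\geq1.
\label{eq:additive}
\end{align}
We may assume that the right side is finite. The measure $h_p(\delta_x)$ has mass one at $Y_p(x)$ and mass $H_p-1$ on the other answers. Choose a measure $\xi^p$ on $X$ whose image under $Y_p$ is this second part. Dividing both $\delta_x$ and $\delta_x+\sum_p\xi^p$ by the right side of \eqref{eq:additive} gives a feasible pair, which proves the claim.

For a Bayesian agent, \eqref{eq:calibration} gives $\EE[1/\nu(Y_p)]=\EE|\supp\nu|\leq|\Y_p|$. Applying \eqref{eq:additive} to $\widehat\tau^{\,T}$ at the true facts shows that $\EE[1/\lambda(\widehat\tau^{\,T})-1]\leq L$. The variable inside the expectation is nonnegative, so Markov's inequality gives \eqref{eq:hindsight}.

At $a=\alpha/(L+\alpha)$, the bound equals $\alpha$. When reports are drawn from $\tau$, upper semicontinuity gives $\limsup_T\lambda(\widehat\tau^{\,T})\leq\lambda(\tau)$ almost surely. This proves the statements about the test.

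\emph{Sharpness.}
Let the facts be uniform on $X$, and let $m_p$ be the resulting law of $Y_p$, which has full support. Define
\begin{align*}
L^*:=\max_{x\in X}\sum_p\Bigl(\frac1{m_p(Y_p(x))}-1\Bigr).
\end{align*}
If $X=\prod_p\Y_p$, then $L^*=L$. Fix $a\leq1/(L^*+1)$ and $0<s<a/(1-a)$, so that $sL^*\leq1$.

The state is $(x,z)$, where $z$ is a hidden label. Given $x$, for each $p$ and each $k\in\Y_p\setminus\{Y_p(x)\}$, let $z=(p,k)$ with probability $s\,m_p(k)/m_p(Y_p(x))$. These probabilities sum to at most $sL^*$, and $z=0$ otherwise. Then
\begin{align*}
\Pr(z\neq0)=s\sum_p\sum_{y\in\Y_p}\sum_{k\neq y}m_p(k)=sL.
\end{align*}

Fix a small $\beta>0$. If $z=(p,k)$, the signal for prompt $p$ is $k$ with probability $\beta$ and is $Y_p(x)$ otherwise. In all other cases, the signal is the true answer. For $y\neq k$, the probability that $Y_p=y$ and the signal is $k$ equals $s\beta m_p(k)$. The probability of signal $k$ tends to $m_p(k)$ as $\beta\to0$. Hence there are numbers $s_\beta\to s$ such that, for every prompt, the posterior $\nu^k$ after signal $k$ satisfies $\nu^k(y)\leq s_\beta\beta$ for all $y\neq k$.

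At a state with $z=(p,k)$ and $Y_p(x)=y$, the report distribution is $\tau_p^\omega=\beta\delta_{\nu^k}+(1-\beta)\delta_{\nu^y}$. For $\eta\in\Delta(\Y_p)$, write $t:=\eta(y)$. Then
\begin{align*}
\int c(\eta,\nu)\,\tau_p^\omega(d\nu)
&\geq\frac{t}{s_\beta}+(1-\beta)\max\Bigl\{1,\frac{1-t}{(|\Y_p|-1)s_\beta\beta}\Bigr\}\\
&\geq\min\Bigl\{\frac{1-\sqrt\beta}{s_\beta}+1-\beta,\ \frac{1-\beta}{(|\Y_p|-1)s_\beta\sqrt\beta}\Bigr\},
\end{align*}
where the second line separates the cases $1-t\leq\sqrt\beta$ and $1-t>\sqrt\beta$. The last expression does not depend on $\eta$, and it tends to $1+1/s>1/a$ as $\beta\to0$. By \eqref{eq:mass}, for small $\beta$ we have $\lambda(\widehat\tau^{\,\infty})\leq a$ at every state with $z\neq0$. These states have probability $sL$. Letting $s\uparrow a/(1-a)$ proves sharpness.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:numerical}}\label{app:numerical}
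\begin{proof}
Write $I(\eta):=\int c(\eta,\nu)\,\tau(d\nu)$, so that $1/\lambda(\tau)=\inf_\eta I(\eta)$ by \eqref{eq:single}. If $I(\eta)<\infty$, then $\eta$ is dominated by a multiple of some report and so has a density, which we denote by $q$.

\emph{Part (i).}
Each function $1/\nu(\cdot)$ is convex, being the exponential of a convex function. Thus $D(\tau)$ is convex.

Suppose that $I(\eta)<\infty$. For $\tau$-almost every $\nu$, we have $q(y)\leq c(\eta,\nu)\nu(y)$ for almost every $y$. By Fubini's theorem, for almost every $y$ with $q(y)>0$,
\begin{align*}
\int\frac{\tau(d\nu)}{\nu(y)}\leq\frac{I(\eta)}{q(y)}<\infty.
\end{align*}
The convex set $D(\tau)$ therefore has positive Lebesgue measure, and hence nonempty interior.

Conversely, suppose that $D(\tau)$ contains a simplex with vertices $y_0,\dots,y_d$ and volume $v>0$. Let $\eta$ be uniform on it. Convexity gives $c(\eta,\nu)\leq v^{-1}\sum_{j=0}^d1/\nu(y_j)$, so $I(\eta)<\infty$.

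\emph{Part (ii).}
Let $g(\nu,y):=\psi(y)/\nu(y)$ for $\nu\in\LC$, and let $g:=0$ otherwise. This function is continuous in $y$, so $W_T$ is measurable. Also, $\nu(g(\nu,\cdot))\leq1$ for every $\nu$. For a Bayesian agent, evaluating at the true answer and using \eqref{eq:calibration} gives $\EE W_T\leq1$. Markov's inequality gives the level.

For the power, we use the compactness argument of \citet{Wald}. Each density in $\LC$ decays exponentially and $\psi$ decays polynomially. So $g(\nu,\cdot)$ extends continuously to the one-point compactification of $\RR^d$, with value $\infty$ at the added point. If $D(\tau)$ is empty, then $\int g(\nu,y)\,\tau(d\nu)=\infty$ at every point $y$ of the compactification. By monotone convergence, each point has an open neighborhood $V$ with
\begin{align*}
\int\inf_{y\in V}g(\nu,y)\,\tau(d\nu)>1/\alpha.
\end{align*}
Choose a finite subcover $V_1,\dots,V_n$. By the strong law of large numbers, almost surely, for all large $T$,
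\begin{align*}
W_T\geq\min_{j\leq n}\frac1T\sum_{i=1}^T\inf_{y\in V_j}g(\nu_i,y)>1/\alpha.
\end{align*}

\emph{Part (iii).}
Translating $\varphi$ only changes $m$, and translating the answer space does not change the degree. We may therefore assume that $\varphi$ has a mode at $0$ and that $m=0$. The report is then $\nu_u:=\varphi(\cdot+\sigma u)$, with $u\sim\varphi$.

Suppose that $I(\eta)<\infty$, and fix $a>0$ with $a+\sigma\geq1$. For almost every $u$, the point $au$ is a Lebesgue point of $q$. Comparing $\eta$ and $\nu_u$ on balls shrinking to $au$ gives
\begin{align*}
c(\eta,\nu_u)\geq\frac{q(au)}{\varphi((a+\sigma)u)}\geq\frac{q(au)}{\varphi(u)}.
\end{align*}
The second inequality holds because a log-concave density is nonincreasing along rays from a mode. Thus
\begin{align*}
I(\eta)\geq\int q(au)\,du=a^{-d}.
\end{align*}
If $\sigma\geq1$, letting $a\downarrow0$ gives a contradiction, so $\lambda(\tau)=0$. If $\sigma<1$, taking $a=1-\sigma$ gives $\lambda(\tau)\leq(1-\sigma)^d$.

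For the reverse inequality, let $\sigma<1$. Set $Z:=\int\varphi^{1-\sigma}$, which is finite by exponential decay, and let $\eta$ have density
\begin{align*}
q(y):=\frac{\varphi(y/(1-\sigma))^{1-\sigma}}{(1-\sigma)^dZ}.
\end{align*}
Log-concavity gives $\varphi(y+\sigma u)\geq\varphi(y/(1-\sigma))^{1-\sigma}\varphi(u)^\sigma$. Hence
\begin{align*}
c(\eta,\nu_u)\leq\frac{\varphi(u)^{-\sigma}}{(1-\sigma)^dZ},
\end{align*}
and integrating against $\varphi$ yields $I(\eta)\leq(1-\sigma)^{-d}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gaussian}}\label{app:gaussian}
\begin{proof}
An invertible affine change of the answer space preserves the degree and whether $D(\tau)$ is empty. We may thus assume that $S$ is the identity, $m=0$, and $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$. The report is then a product of independent one-dimensional reports. By Theorem~\ref{thm:numerical}(iii), the $j$th has degree $(1-\sigma_j)_+$, and Corollary~\ref{cor:product} gives the formula. Moreover,
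\begin{align*}
\int\frac{\tau(d\nu)}{\nu(y)}=(2\pi)^{d/2}\prod_{j=1}^d\EE\exp\bigl((y_j-\theta_j)^2/2\bigr).
\end{align*}
Every factor is at least one, and the $j$th is infinite for all $y_j$ if $\sigma_j\geq1$. So $D(\tau)$ is empty unless $\Sigma\prec S$.
\end{proof}

\section{Running Example}\label{app:example}

Let $\tau=\beta\delta_r+(1-\beta)\delta_{1-r}$, where reports are identified with the probability of $Y=1$. By symmetry, we may take $\beta\leq1/2$. Writing $t=\eta(1)$, the objective in \eqref{eq:single} is
\begin{align*}
\beta\max\Bigl\{\frac tr,\frac{1-t}{1-r}\Bigr\}+(1-\beta)\max\Bigl\{\frac t{1-r},\frac{1-t}{r}\Bigr\}.
\end{align*}
It decreases on $[0,r]$ and increases on $[1-r,1]$. On $[r,1-r]$, it equals $(\beta t+(1-\beta)(1-t))/r$, which is nonincreasing. The minimum is therefore attained at $t=1-r$, and
\begin{align*}
\frac1{\lambda(\tau)}=1+\beta\,\frac{1-2r}{r}.
\end{align*}
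At $\beta=1/2$, this gives $\lambda(\tau)=2r$. For $r=0.01$, $L=1$, and $\alpha=0.05$, the test in Theorem~\ref{thm:hindsight} rejects when the empirical frequency $\beta$ of the rarer report satisfies $1+98\beta\geq21$, that is, when $\beta\geq10/49$.

The hidden variable is needed to attain the degree. Let $r=0.1$, $\beta=1/2$, and $\Omega=\{0,1\}$ with $Y(\omega)=\omega$ and a full-support prior. The two states cannot both generate $\tau$, since the report would then be uninformative and hence constant. By \eqref{eq:mass}, a single state that generates $\tau$ has probability at most
\begin{align*}
\Bigl(\frac12\cdot10+\frac12\cdot\frac{10}{9}\Bigr)^{-1}=\frac9{50}<\frac15.
\end{align*}

\end{document}
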